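\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\EFA}{\mathrm{EFA}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Poi}{\mathrm{Poisson}}

\title{How Much to Explore When New Products Keep Arriving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much revenue a platform should give up to learn about new products when it knows neither how long the market will last nor when more products will be listed. As in the model of Baek, Dinev, and Lykouris, the platform offers capacity-constrained assortments, and the quality of a new product becomes public when it is first purchased. Their policy is optimal for a fixed pool of new products, an infinite horizon, and multinomial logit (MNL) demand. We show that it can be arbitrarily suboptimal if the horizon is finite or if products keep arriving. We analyze a rule that needs no forecast: in each round, give up at most the expected revenue that is currently being lost for lack of information, and spend this budget to maximize the probability of a review.
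\emph{(1)} For a fixed pool, the regret of this rule is at most twice the optimum for every horizon and under \emph{every} choice model. No stationary policy guarantees a smaller factor.
\emph{(2)} Our main result is that under MNL demand and an \emph{arbitrary} arrival sequence, its regret is within an absolute constant factor of that of the best policy that knows the horizon and all arrival times in advance.
We also show that, once products arrive over time, no horizon-free policy has a bounded factor if MNL is replaced by a general random utility model or if new products come from two different priors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A newly listed product on an online marketplace has no reviews, and it gets one only if the platform displays it and a customer buys it. Display space is scarce and customers are wary of unreviewed products, so each review is paid for with revenue that an established product would have earned. Baek, Dinev, and Lykouris \cite{BDL26} model this tension as a sequence of assortment decisions over \emph{incumbents}, whose quality is known, and \emph{entrants}, whose quality is revealed by their first purchase. They identify the policy that minimizes regret, Exploration with Fictitious Assortments (EFA), and show that UCB and Thompson Sampling can be worse than it by an arbitrary factor.

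Their solution is for a market that lasts forever, has all of its entrants on the first day, and has multinomial logit (MNL) demand. In such a market, every entrant that could improve the assortment is eventually worth a review. An actual platform does not know how long a product category will stay relevant, so a review may never repay its cost. It also receives new listings at a pace it does not control. These listings compete for the same few slots, so an entrant left waiting today may delay all those that come after it. The first consideration argues for patience and the second for haste. This leads to two questions:

\begin{enumerate}
\item \emph{How much revenue should the platform give up for reviews when it does not know the horizon?} Finite horizons are left open in \cite{BDL26}, as are choice models without the independence of irrelevant alternatives property of MNL. We would like one answer that holds for all horizons and all choice models.
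\item \emph{Can the platform keep up with a stream of entrants without forecasting it?} A platform that knew the future could clear its backlog before a busy period and economize before a quiet one. The question is whether this knowledge is worth more than a constant factor in regret.
\end{enumerate}

\subsection{Our contribution}

\paragraph{Model.}
We keep the learning process of \cite{BDL26} and let entrants be listed at arbitrary times. Regret is measured against the best assortment of the currently listed products under full information. We compare the regret of a policy with the smallest regret achievable \emph{on the same instance} by a policy that is told the horizon and the arrival times. That policy must still learn qualities through purchases. Section~\ref{sec:model} gives the details.

\paragraph{Our results.}
Define the \emph{information gap} of a round as the expected full-information revenue minus the best revenue from known products. Our policy, Balanced Exploration (BE), maximizes the probability of a review subject to giving up no more expected revenue than the current information gap.
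\begin{enumerate}
\item \textbf{Fixed pool, any choice model.} If all entrants are present at the start, the regret of BE is at most twice the optimum for all horizons simultaneously (Theorem~\ref{thm:pool}). The choice model and the rewards are arbitrary, and the factor $2$ is the best possible for stationary policies.
\item \textbf{Arbitrary arrivals.} Under MNL demand, the regret of BE is at most an absolute constant times the optimum, for every arrival sequence and every horizon (Theorem~\ref{thm:stream}). This is our main result. There is no additive term, and the constant does not depend on the capacity, the prior, the attraction parameters, or the arrival rate.
\item \textbf{EFA is not robust.} EFA can be worse than the optimum by an arbitrary factor in both directions (Section~\ref{sec:efa}). It explores too much for finite horizons, and it explores too little for a steady stream of entrants, even with an infinite horizon.
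\item \textbf{Limits.} With arrivals, no horizon-free policy has a bounded factor for general random utility models, or for MNL with two classes of entrants (Section~\ref{sec:limits}). Thus the choice model plays no role in the guarantee for a fixed pool, but it is essential for a stream.
\end{enumerate}
For a platform, these results say that a single quantity, which can be estimated from the current catalog, is an adequate exploration budget.

\paragraph{Main modeling assumptions.}
Like the main results of \cite{BDL26}, ours concern entrants that share a prior and whose quality is revealed by one review. We also assume that displaying an unreviewed product never raises immediate revenue. The factor we prove in Theorem~\ref{thm:stream} is large, $2102$, while the best lower bound we have for BE is $2$.

\subsection{Related work}

\paragraph{Exploration under assortment decisions.}
The closest work is \cite{BDL26}. We use its observation that, under a common prior, a policy controls when reviews arrive but not what they say. Its results are exact, and they all concern a fixed pool, an infinite horizon, and MNL demand. In MNL-bandits \cite{AAGZ19}, customers know the qualities and only the platform learns, so no product suffers from being unreviewed.

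\paragraph{Bayesian bandits.}
Guha and Munagala \cite{GM13} approximate the optimal \emph{reward} of Bayesian bandits, which does not give an approximation of the optimal regret. Sellke and Valiant \cite{SV26} prove that, for every horizon, Thompson Sampling selects a suboptimal arm at most twice as often in expectation as any other policy. Their objective counts mistakes, whereas ours weighs each by its cost. Information-directed sampling \cite{RV18} also trades current regret against the rate of learning, and its analysis gives regret bounds rather than ratios to the optimum. The choice of an intensity of experimentation is studied in \cite{MS01,KR20}.

\paragraph{Bandits with arriving arms.}
Whittle \cite{Whi81} extends the Gittins index to discounted bandits in which arms arrive according to a known stochastic process. Regret rates for arriving arms are derived in \cite{JLR23,ZXY26}. We are not aware of an earlier guarantee, in either literature, that compares regret instance by instance with a policy that knows the arrival times.

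\paragraph{Cost balancing and speed scaling.}
Equalizing two opposing costs is a classical idea in ski rental \cite{KMRS88} and inventory control \cite{LPRS07}. Its closest use is in speed scaling, where a processor sets its power equal to the number of waiting jobs \cite{AF07,BCP09,AWT09}. Our potential function adapts that of Bansal, Chan, and Pruhs \cite{BCP09}. Their analysis uses a fixed power function and known job weights. Here, every review randomly changes both the cost of exploring and the value of the waiting entrants. Section~\ref{sec:limits} shows that such changes can rule out any bounded factor.

\section{Model}\label{sec:model}

Each product has a \emph{type}, which determines its appeal to customers and its reward in $[0,1]$. The assortment capacity is $c$. There are finitely many incumbents, at least $c$ of them, and their types are public. The number of entrants listed by round $t$ is $n_t$, where $n_1\le n_2\le\cdots$ is an arbitrary sequence of nonnegative integers. The pool is \emph{fixed} if $n_t$ is constant. Entrant types are i.i.d.\ from a known prior $\mathcal F$. Until its first purchase an entrant is \emph{unknown}, and it is displayed with a common cold-start type. In round $t$:
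\begin{enumerate}
\item The platform observes $n_t$ and offers a possibly random set $S_t$ of at most $c$ listed products.
\item A customer buys one product or takes the outside option, and the platform collects the reward $R_t$.
\item If an unknown entrant is bought, a \emph{review} makes its type public.
\end{enumerate}
A \emph{choice model} is any known rule that maps the displayed types in an assortment to choice probabilities. In the \emph{MNL model} of \cite{BDL26}, all rewards are $1$, a type is an attraction parameter $w_i\ge0$, the cold-start parameter is $\tw>0$, and $i\in S$ is bought with probability $w_i/(1+\sum_{i'\in S}w_{i'})$.

\begin{assumption}\label{ass:costly}
No assortment has higher expected revenue than the best assortment of known products. In the MNL model, this means that $\tw$ is at most the $c$-th largest incumbent parameter.
\end{assumption}
We maintain this assumption throughout. Its strict form is also assumed in \cite[Section 3]{BDL26}. Without it, regret can be negative and ratios of regrets lose their meaning.

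\paragraph{Notation.}
Given any history, the unknown entrants are interchangeable and their types are i.i.d.\ from $\mathcal F$. We may therefore draw $V_1,V_2,\ldots$ from $\mathcal F$ in advance and let the $k$-th review reveal $V_k$, whichever entrant it concerns. Let $M_k$ be the best expected revenue from the incumbents and products of types $V_1,\ldots,V_k$. It is nondecreasing in $k$. After $k$ reviews, with a \emph{backlog} of $j$ unknown entrants, the \emph{information gap} is
\[
h_k(j)=\E[M_{k+j}-M_k\mid V_1,\ldots,V_k].
\]
For an assortment $S$ available in this state, let $\loss(S)\ge0$ be $M_k$ minus the expected revenue of $S$, and let $q(S)$ be the probability that $S$ produces a review.

\paragraph{Objective.}
Let $\mathrm{OPT}(t)$ be the best expected revenue in round $t$ if the types of all listed products were public. The regret of a policy $\pi$ is $\Reg_T(\pi)=\E\sum_{t=1}^T(\mathrm{OPT}(t)-R_t)$. If $\pi$ has $k_t$ reviews before round $t$, conditioning on the history gives
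\begin{equation}\label{eq:decomp}
\Reg_T(\pi)=\Gap_T(\pi)+\E\sum_{t=1}^T\loss(S_t),\qquad
\Gap_T(\pi):=\E\sum_{t=1}^T h_{k_t}(n_t-k_t)=\E\sum_{t=1}^T(M_{n_t}-M_{k_t}).
\end{equation}
All terms are nonnegative, so $\Reg_\infty$ is well defined. Let $\Reg^\star_T$ be the infimum of $\Reg_T(\pi)$ over all policies, including those that depend on $T$ and on the whole sequence $(n_t)$. A policy is \emph{horizon-free} if it does not depend on $T$. It is \emph{stationary} if it depends only on the known products and the current backlog.

\section{Exploration of a fixed pool under any choice model}\label{sec:pool}

By \eqref{eq:decomp}, regret is the sum of a cost of waiting for information and a cost of acquiring it. Algorithm~\ref{alg:be} learns as fast as it can without letting the second exceed the first.

\begin{algorithm}[h]
\caption{Balanced Exploration (BE)}\label{alg:be}
\begin{algorithmic}[1]
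\For{$t=1,2,\ldots$}
\State Let $k$ be the number of reviews so far, and compute $h=h_k(n_t-k)$.
\State Find a distribution over assortments that maximizes $\E[q(S)]$ subject to $\E[\loss(S)]\le h$.\label{line:lp}
\State Offer an assortment drawn from this distribution.
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:lp} is a linear program with one budget constraint, so it suffices to mix two assortments. Its Lagrangian is an ordinary assortment problem in which a bonus is added to the reward of each unknown entrant. We write $\sigma$ for the optimal value, which is the review probability of BE. The constraint gives
\begin{equation}\label{eq:balance}
\Reg_T(\BE)\le 2\,\Gap_T(\BE).
\end{equation}

\begin{theorem}\label{thm:pool}
For any choice model, any fixed pool, and any horizon $T$, $\Reg_T(\BE)\le 2\,\Reg^\star_T$.
\end{theorem}

\begin{proof}
By \eqref{eq:balance}, it suffices to show that $\Gap_T(\BE)\le\Reg_T^\star$. A state is a sequence $v$ of revealed types. Let $J_t(v)$ be the expected sum of the gaps over $t$ rounds of BE started from $v$. Let $\Delta_t(v)=J_t(v)-\E J_t(v,V)$ be the value of one more review, with $\Delta_t(v)=0$ if no unknown entrant remains. We fix $v$ and drop it from the notation. Conditioning on the first round gives
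\[
J_{t+1}=h+J_t-\sigma\Delta_t .
\]
With $m$ entrants, the gap after $k$ reviews is $\E[M_m\mid V_1,\ldots,V_k]-M_k$, which is a nonnegative supermartingale in $k$. Since $J_{t+1}-J_t$ is the expected gap in round $t+1$, it lies in $[0,h]$. Hence
\begin{equation}\label{eq:value}
0\le\sigma\Delta_t\le h .
\end{equation}
We claim that every assortment $S$ satisfies
\begin{equation}\label{eq:subsolution}
\loss(S)\ge(q(S)-\sigma)\Delta_t .
\end{equation}
If $h=0$, the gap remains zero after further reviews, so $\Delta_t=0$. Let $h>0$. Offering $S$ with probability $\min\{1,h/\loss(S)\}$, and an assortment of zero loss otherwise, is feasible in line~\ref{line:lp}. Thus $\sigma\ge q(S)\min\{1,h/\loss(S)\}$. If $\sigma=0$, then $q(S)=0$ and \eqref{eq:subsolution} holds. If $\sigma>0$, then $\Delta_t\ge0$ by \eqref{eq:value}, so we need only consider $q(S)>\sigma$. In that case $\loss(S)\ge q(S)h/\sigma\ge q(S)\Delta_t$, again by \eqref{eq:value}. This proves the claim.

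We now show by induction on $t$ that any policy has regret at least $J_t$ over $t$ rounds from any state. This is clear for $t=0$. Over $t+1$ rounds, a policy that begins with $S$ has regret at least $h+\loss(S)+J_t-q(S)\Delta_t$. By \eqref{eq:subsolution}, this is at least $J_{t+1}$.
\end{proof}

\begin{proposition}\label{prop:tight}
For any $p\in(0,1)$ there is an MNL instance with one entrant on which every stationary policy has $\Reg_T\ge\frac{2}{1+p}\Reg_T^\star>0$ for some $T\in\{1,\infty\}$.
\end{proposition}

\begin{proof}
Let $c=1$ and $\tw=1/2$. The incumbent has parameter $1$, and the entrant has parameter $2$ with probability $p$ and $0$ otherwise. The gap is $p/6$, and offering the entrant has loss $1/6$ and review probability $1/3$. Thus $\Reg_1^\star=p/6$ and $\Reg^\star_\infty\le(1+p)/2$. A policy that offers the unknown entrant with probability $\varphi$ has $\Reg_1\ge(p+\varphi)/6$ and $\Reg_\infty\ge(1+p/\varphi)/2$. Take $T=1$ if $\varphi\ge p$ and $T=\infty$ otherwise.
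\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:pool} uses only that the content of the next review does not depend on the action and that the gap is a nonnegative supermartingale. It therefore also covers exchangeable types, as when $\mathcal F$ itself is being learned, and actions that include prices or rankings.
\end{remark}

\section{Exploration of a stream of entrants}\label{sec:stream}

With arrivals the gap can increase, and the argument of Section~\ref{sec:pool} breaks down. A policy that falls behind in a quiet period may stay behind throughout a long busy one, because catching up requires displacing its best products. We show that under MNL this costs BE only a constant factor.

\subsection{Guarantee for arbitrary arrivals}

\begin{theorem}\label{thm:stream}
For any MNL instance, any arrival sequence $(n_t)$, and any horizon $T$,
\[
\Reg_T(\BE)\le 2102\,\Reg^\star_T .
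\]
\end{theorem}

\begin{remark}
BE depends on neither $T$ nor future arrivals. By averaging and monotone convergence, Theorems~\ref{thm:pool} and~\ref{thm:stream} therefore extend to $T=\infty$ and to discounted regret, and Theorem~\ref{thm:stream} extends to exogenous random arrivals.
\end{remark}

Let $Z_k$ be one plus the sum of the $c$ largest known parameters after $k$ reviews, so that $M_k=1-1/Z_k$. Subtracting $\tw$ from each of these $c$ parameters gives the \emph{slot costs}, which are nonnegative by Assumption~\ref{ass:costly}. Let $g_k$ be the smallest slot cost and $\nu_k(\theta)$ the number of slot costs that are at most $\theta$. For $\ell\in[0,c]$, let
\[
P_k(\ell)=\int_0^\infty(\ell-\nu_k(\theta))^+\,d\theta .
\]
This is the sum of the $\ell$ smallest slot costs, interpolated linearly between integers. It is convex and nondecreasing in $\ell$, and $P_k(\ell)\ge g_k\ell$. The quantities $Z_k$, $g_k$, and $P_k(\ell)$ are nondecreasing in $k$.

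Suppose $S$ contains $\ell$ unknown entrants and has total weight $D$, counting the outside option. Then
\begin{equation}\label{eq:mnl}
D\le Z_k-P_k(\ell),\qquad \loss(S)=\frac1D-\frac1{Z_k},\qquad q(S)=\frac{\tw\ell}{D}.
\end{equation}
The inequality is an equality when the rest of $S$ consists of the $c-\ell$ most attractive known products. Apart from \eqref{eq:balance}, the next lemma is all we use about line~\ref{line:lp}.

\begin{lemma}\label{lem:speed}
After $k$ reviews and with backlog $j$, let $\bar\ell$ be the largest real number in $[0,\min(c,j)]$ with $P_k(\bar\ell)\le Z_k^2h_k(j)$. Then $\sigma\ge\tw\bar\ell/Z_k$.
\end{lemma}

\begin{proof}
Round $\bar\ell$ to a neighboring integer $\ell$ with mean $\bar\ell$. With probability $1-P_k(\ell)/Z_k$, offer $\ell$ unknown entrants and the $c-\ell$ most attractive known products. Otherwise offer the $c$ most attractive known products. By \eqref{eq:mnl}, the expected loss is $P_k(\bar\ell)/Z_k^2\le h_k(j)$ and the review probability is $\tw\bar\ell/Z_k$.
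\end{proof}

\subsection{Comparison with a slowed competitor (Proof of Theorem~\ref{thm:stream})}

Fix $T$, the arrival sequence, and a policy $\pi$. We compare BE with a slowed copy of $\pi$, which we call the \emph{shadow}. The slowdown makes the review probability linear in the number of entrants displayed. It also lets us wait for BE to catch up whenever $Z$ has grown by a constant factor.

BE and the shadow use the same sequence $V_1,V_2,\ldots$. Let $x_t$ and $y_t$ be their numbers of reviews before round $t$. Draw independent uniform variables $U_t\in[0,1]$, and let BE obtain a review in round $t$ exactly when $U_t\le\sigma_t$.

The shadow plays the rounds of $\pi$ in order. In each round $t$ it is either \emph{paused} or makes an \emph{attempt}. In an attempt, it takes the assortment that $\pi$ selects for its next round. This assortment is selected once and kept until that round is completed. Say it has $\ell_t$ unknown entrants and total weight $D_t$. Cut $[0,D_t/Z_{y_t}]$ into one interval for each option, including the outside option, with lengths proportional to the displayed parameters and with the unknown entrants first. If $U_t$ falls in one of these intervals, the round of $\pi$ is completed with the corresponding choice. Otherwise nothing happens. The shadow thus obtains a review exactly when
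\[
U_t\le q_t:=\tw\ell_t/Z_{y_t}.
\]

Given completion, each option has its MNL probability. Hence, if pauses are decided without looking ahead, the completed rounds form a run of $\pi$ on the types $V_1,V_2,\ldots$. After round $T$ we let the shadow finish the $T$ rounds of $\pi$. Its own round counter never exceeds $t$, so $y_t+\ell_t\le n_t$.

Let $\beta_t$ be the gap plus the loss of the attempted round of $\pi$, multiplied by the completion probability $D_t/Z_{y_t}$. Thus $\beta_t$ is the expected regret that $\pi$ records in round $t$. Without an attempt, set $\ell_t=q_t=\beta_t=0$. The \emph{past} at round $t$ consists of everything that has happened to BE or the shadow, including the shadow's current assortment. The types $V_i$ with $i>\max(x_t,y_t)$ are independent of the past.

\begin{lemma}\label{lem:delay}
Let $\Lambda_t=(1/Z_{x_t}-1/Z_{y_t})^+$ in an attempt and $\Lambda_t=1/Z_{x_t}$ in a pause. Then
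\[
\Gap_T(\BE)\le\Reg_T(\pi)+\E\sum_{t=1}^T\Lambda_t .
\]
\end{lemma}

\begin{proof}
The rounds that the shadow completes by time $T$ are distinct rounds among the first $T$ rounds of $\pi$. Since $M_k=1-1/Z_k$, \eqref{eq:decomp} gives
\[
\Gap_T(\BE)-\Gap_T(\pi)\le\E\sum_{t=1}^T\Big(\frac1{Z_{x_t}}-\frac{\ind\{\text{a round is completed at }t\}}{Z_{y_t}}\Big).
\]
In a pause, the summand is $\Lambda_t$. In an attempt, its expectation given the past is
\[
\Big(\frac1{Z_{x_t}}-\frac1{Z_{y_t}}\Big)+\frac{D_t}{Z_{y_t}}\Big(\frac1{D_t}-\frac1{Z_{y_t}}\Big).
\]
The second term is the expected loss that $\pi$ records in round $t$. In expectation, these terms sum to at most $\Reg_T(\pi)-\Gap_T(\pi)$.
\end{proof}

A \emph{free run} starts in a round $t_0$ with $y_{t_0}\le x_{t_0}$. Write $k_0=y_{t_0}$ and $z=Z_{k_0}$. In a free run, the shadow makes an attempt in every round in which $Z_{y_t}\le3z/2$, and it stops once $Z_{y_t}>3z/2$. The next lemma, proven in Section~\ref{subsec:tracking}, says that BE does not trail a free run by much.

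\begin{lemma}\label{lem:tracking}
In a free run, let $\Gamma_t=\big(\min\{Z_{y_t},3z/2\}-Z_{x_t}\big)^+/Z_{x_t}$. Conditionally on the past at $t_0$,
\[
\E\sum_{t=t_0}^T\Gamma_t\le105\,z\;\E\sum_{t=t_0}^T\beta_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
We divide time into phases, the first of which starts in round $1$. At the start $t_0$ of a phase, set $z=Z_{y_{t_0}}$ and draw $\zeta$ uniformly from $[5z/4,3z/2]$. The shadow makes attempts while $Z_{y_t}\le\zeta$. After that, it is paused while $x_t<y_t$. The next phase starts in the first round with $Z_{y_t}>\zeta$ and $x_t\ge y_t$.

Consider one phase, together with the free run from $t_0$ that uses the same randomness. Let $y_t'$ be the review count of this free run, and let $\Gamma_t$ and $\beta_t$ refer to it. In an attempt of the phase we have $y_t=y'_t$ and $z\le Z_{y_t}\le 3z/2$, so $\Lambda_t\le\Gamma_t/z$. In a pause, $y_t$ is the first index at which $Z$ exceeds $\zeta$, so $Z_{x_t}\le\zeta<Z_{y'_t}$. Therefore
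\[
\sum_{t\le T\text{ in the phase}}\Lambda_t\le\sum_{t=t_0}^T\Big(\frac{\Gamma_t}{z}+\frac{\ind\{Z_{x_t}\le\zeta<Z_{y_t'}\}}{Z_{x_t}}\Big).
\]
Neither BE nor the free run depends on $\zeta$, whose density is $4/z$. Averaging over $\zeta$ thus bounds the second term by $4\Gamma_t/z$. By Lemma~\ref{lem:tracking}, the conditional expectation of the left side is at most $525\,\E\sum_{t=t_0}^T\beta_t$.

Given the past at $t_0$, the completed rounds of the free run and of the actual shadow are both continuations of $\pi$ from the same history. Hence $\E\sum_{t=t_0}^T\beta_t$ is at most the expected regret that the actual run of $\pi$ records in its rounds with $z\le Z\le 3z/2$. The value of $z$ grows by a factor of more than $5/4$ from one phase to the next, and $(5/4)^2>3/2$. So each round of $\pi$ is counted for at most two phases, and $\E\sum_t\Lambda_t\le1050\,\Reg_T(\pi)$. Lemma~\ref{lem:delay} and \eqref{eq:balance} now give $\Reg_T(\BE)\le2102\,\Reg_T(\pi)$.
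\end{proof}

\subsection{Tracking a free run (Lemma~\ref{lem:tracking})}\label{subsec:tracking}

Fix a free run and condition on the past at its start. We call an index $k\ge k_0$ \emph{active} if $Z_k\le3z/2$. Let $\bar w=\tw+g_{k_0}+z/2$. A single entrant with parameter at least $\bar w$ brings $Z$ to at least $3z/2$, and one with a larger parameter brings it strictly above. A \emph{truncated draw} is $\min(V,\bar w)$ with $V\sim\mathcal F$.

For active $k$, let $\mu_k(j)$ be the expected increase in $Z_k$ when $j$ independent truncated draws join the known products. For integer $j\ge 0$ and real $s\ge0$, define
\[
H_k(j)=\min\Big\{\mu_k(j),\ \frac{3z}2-Z_k\Big\},\qquad
B_k(s)=\frac12\min\Big\{\E\mu_k(\Poi(s)),\ \frac{3z}2-Z_k\Big\}.
\]
We use $B_k(s)$ as a conservative estimate, in units of slot cost, of the budget that a backlog of $s$ gives to BE. The following lemma is proven in Appendix~\ref{app:budget}.

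\begin{lemma}\label{lem:budget}
For active indices $k$, the following hold.
\begin{enumerate}
\item[(a)] $H_k$ is concave and nondecreasing, with $H_k(0)=0$. The function $B_k(s)$ is nondecreasing in $s$ and nonincreasing in $k$.
\item[(b)] If $s\le j$, then $B_k(s)\le H_k(j)/2\le Z_k^2h_k(j)$.
\item[(c)] For any integer $b\ge1$, $\int_{b-1}^bB_k(s)\,ds\ge H_k(b)/(2e)$.
\item[(d)] Given $V_1,\ldots,V_k$, any bounded stopping time $b$ of the sequence $V_{k+1},V_{k+2},\ldots$ satisfies $\E[\min\{Z_{k+b},3z/2\}-Z_k]\le2\,\E H_k(b)$.
\end{enumerate}
\end{lemma}

With $|\cdot|$ denoting Lebesgue measure, define
\[
\lambda_k(s)=\big|\{\theta>3g_k:\ P_k(\nu_k(\theta))<B_k(s)\}\big|,\qquad \Phi_k(b)=\int_0^b\lambda_k(s)\,ds .
\]
Up to the offset $3g_k$, the quantity $\lambda_k(s)$ is the cost of the most expensive slot that the budget $B_k(s)$ reaches. The potential $\Phi_k(b)$ therefore prices the work of catching up by $b$ reviews. For every index, active or not, we set $\Phi_k(0)=H_k(0)=0$.

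A good review removes a cheap slot, which can raise the price of every one of the $b$ waiting entrants. Our technical crux, proven in Section~\ref{subsec:crux}, bounds the total increase by a quantity that does not depend on $b$. Its mean is twice the cheapest slot cost, which the competitor also has to pay for that review.

\begin{lemma}\label{lem:stable}
For each active $k$ there is a function $L_k\ge0$ of $V_1,\ldots,V_{k+1}$, whose average over $V_{k+1}\sim\mathcal F$ is at most $2g_k$, such that almost surely, if $k+1$ is active,
\[
\Phi_{k+1}(b)\le\Phi_k(b)+L_k\qquad\text{for all }b\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Let $b_t=(y_t-x_t)^+$ and $\Psi_t=\Phi_{x_t}(b_t)$, so that $\Psi_{t_0}=0$. We drop the subscript $t$ where convenient. If $x>y$, or if $x=y$ and the shadow has stopped, then $\Psi_t=\Psi_{t+1}=0$. In all other rounds, $x$ is active and the backlog $j=n_t-x$ of BE satisfies $j\ge b+\ell$. In such a round, put $\alpha=\tw/Z_x$ and let $\bar\ell$ be as in Lemma~\ref{lem:speed}. Then
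\[
\sigma\ge\alpha\bar\ell\qquad\text{and}\qquad q\le\alpha\ell .
\]
Both reviews are driven by $U_t$. So $b$ rises by one with probability $(q-\sigma)^+$ and, if $b\ge1$, falls by one with probability $(\sigma-q)^+$.

\paragraph{Step 1: The potential is finite.}
If $q>\sigma$, then $\bar\ell<\ell\le\min(c,j)$. It follows that $P_x(\bar\ell)=Z_x^2h_x(j)$ and $b+1\le j$, so Lemma~\ref{lem:budget}(b) gives $B_x(b+1)\le P_x(c)$. By monotonicity, the inequality $B_x(b)\le P_x(c)$ is also preserved when $b$ falls or $x$ rises. Hence it holds whenever $b\ge1$. For $s\le b$, the set defining $\lambda_x(s)$ then lies below the largest slot cost, so $\Psi_t\le 3zT/2$.

\paragraph{Step 2: The drift.}
If the shadow obtains review $k+1$ during the free run, let $\ell^{(k)}\ge1$ be the number of unknown entrants it displays in that round, and set
\[
K_k=L_k+3g_k+\frac{H_k(\ell^{(k)})}{2e\,\ell^{(k)}}.
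\]
When $b\ge1$, the quantity $K_x$ is determined by the past. We claim that
\begin{equation}\label{eq:drift}
\E[\Psi_{t+1}-\Psi_t\mid\text{past}]\le\frac{\tw}{Z_y}P_y(\ell)-\frac{\alpha}{2e}H_x(b)+\sigma\ind\{b\ge1\}K_x .
\end{equation}
We update $b$ first and $x$ second. If $b=0$ and BE obtains a review, the new potential is zero. So by Lemma~\ref{lem:stable}, the update of $x$ contributes at most $\sigma\ind\{b\ge1\}L_x$. Let $\Delta$ be the expected change in $\Phi_x(b)$ caused by the update of $b$.

\emph{Case 1: $\bar\ell=j$.} Here $\sigma\ge\alpha j\ge q$, so $\Delta\le0$. If $b\ge1$, then $\ell^{(x)}\le n_t-x=j$, and concavity gives
\[
\alpha H_x(b)\le\sigma H_x(j)/j\le\sigma H_x(\ell^{(x)})/\ell^{(x)} .
\]
This implies \eqref{eq:drift}.

\emph{Case 2: $\bar\ell<j$.} If $b=0$ and $q\le\sigma$, then $\Delta=0$. Otherwise $\Delta=(q-\sigma)\int_I\lambda_x(s)\,ds$, where $I=[b,b+1]$ if $q>\sigma$ and $I=[b-1,b]$ if $q\le\sigma$. By Step 1, every $s\in I$ satisfies $s\le j$ and $B_x(s)\le P_x(c)$. Let $u(s)$ be the least solution of $P_x(u)=B_x(s)$. Either $\bar\ell=c$ or $P_x(\bar\ell)=Z_x^2h_x(j)\ge B_x(s)$, so $u(s)\le\bar\ell$.

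The function $Q(u)=\int_{3g_x}^\infty(u-\nu_x(\theta))^+d\theta$ is convex on $[0,c]$, and it satisfies
\[
(P_x(u)-3g_xu)^+\le Q(u)\le P_x(u).
\]
Moreover, $\lambda_x(s)=|\{\theta>3g_x:\nu_x(\theta)<u(s)\}|$ is a subgradient of $Q$ at $u(s)$. Therefore
\[
\Delta\le\alpha\int_I\lambda_x(s)\Big(\frac q\alpha-u(s)\Big)ds\le\alpha P_x\Big(\frac q\alpha\Big)-\alpha\int_IQ(u(s))\,ds .
\]
Since $q/\alpha=(Z_x/Z_y)\ell\le\ell$, convexity and $P_x\le P_y$ bound the first term by $(\tw/Z_y)P_y(\ell)$. As $Q\ge 0$, this settles the case $b=0$. If $b\ge1$, Lemma~\ref{lem:budget}(a,c) gives
\[
\alpha\int_IQ(u(s))\,ds\ge\alpha\int_IB_x(s)\,ds-3g_x\alpha\bar\ell\ge\frac{\alpha}{2e}H_x(b)-3g_x\sigma ,
\]
which completes the proof of \eqref{eq:drift}.

\paragraph{Step 3: Charging the shadow.}
The last term of \eqref{eq:drift} is the expectation of a charge $K_k$ that is made when BE obtains review $k+1$ while it is behind. Each $k$ is charged at most once. It is charged only if the shadow obtained review $k+1$ in an earlier round, in which $x_t\le y_t=k$. In such a round, $V_{k+1}$ is independent of the past and of $U_t$. By Lemma~\ref{lem:stable} and $g_y\ell\le P_y(\ell)$, the expected sum of all charges is thus at most
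\[
\E\sum_{t:\,\ell_t\ge1} q_t\Big(5g_y+\frac{H_y(\ell)}{2e\,\ell}\Big)\le\E\sum_t\frac{\tw}{Z_y}\Big(5P_y(\ell)+\frac{H_y(\ell)}{2e}\Big).
\]
We sum \eqref{eq:drift} over $t$, use $\Psi_{T+1}\ge0=\Psi_{t_0}$, and multiply by $2e/\tw$ to get
\begin{equation}\label{eq:summed}
\E\sum_t\frac{H_x(b)}{Z_x}\le\E\sum_t\frac{12e\,P_y(\ell)+H_y(\ell)}{Z_y}.
\end{equation}
In an attempt, let $h'$ be the gap in the attempted round of $\pi$. The backlog of $\pi$ is at least $\ell$, so $h_y(\ell)\le h'\le1/Z_y$. By \eqref{eq:mnl},
\[
Z_y^2\beta_t=(Z_y-D_t)+D_tZ_yh'\ \ge\ \max\{Z_y-D_t,\ Z_y^2h'\}\ \ge\ \max\{P_y(\ell),\ H_y(\ell)/2\}.
\]
The first inequality uses $Z_yh'\le1$, and the second uses Lemma~\ref{lem:budget}(b). Since $12e+2<35$ and $Z_y\le3z/2$ in an attempt, the right side of \eqref{eq:summed} is at most $\frac{105}2z\,\E\sum_t\beta_t$.

\paragraph{Step 4: From expected gains to realized gains.}
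Fix $t$, and condition on the variables $U_i$ and on the private randomness of $\pi$. The event $\{x_t=k\}$ is then determined by $V_1,\ldots,V_k$, and the event $\{y_t\ge i\}$ is determined by $V_1,\ldots,V_{i-1}$. So on $\{x_t=k\}$, the lead $b_t$ is a bounded stopping time of $V_{k+1},V_{k+2},\ldots$. These types are independent of the past at $t_0$ because $k\ge x_{t_0}\ge y_{t_0}$. If $k$ is not active, then $\Gamma_t=0$. Lemma~\ref{lem:budget}(d) therefore gives $\E\Gamma_t\le2\,\E[H_x(b)/Z_x]$. Combined with Step 3, this proves the lemma.
\end{proof}

\subsection{Technical crux: A discovery barely raises the potential (Lemma~\ref{lem:stable})}\label{subsec:crux}

The idea is that a discovery which removes a cheap slot also lowers the value of the backlog. If the waiting entrants were likely to fill that slot, their value drops right away. If they were not, then removing a limited number of them lowers it by as much.

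\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $g=g_k$ and $V=V_{k+1}$, and let $w=\tw+g$ be the $c$-th largest known parameter. Let $X$ be a truncated draw, and set
\[
\eta=\E(X-w-2g)^+,\qquad d=2g/\eta,\qquad L_k=d\,\big(\min(V,\bar w)-w-2g\big)^+ ,
\]
with $d=0$ if $\eta=0$. The average of $L_k$ over $V$ is at most $2g$. Suppose that $k+1$ is active, so that $V\le\bar w$. We first show that, almost surely,
\begin{equation}\label{eq:shift}
V>w+2g\quad\Longrightarrow\quad B_{k+1}(s)\le B_k(s+d)-g\ \text{ for all }s\ge0 .
\end{equation}
If $\eta=0$, the premise has probability zero, so let $\eta>0$.

Let $A$ and $A'$ be independent collections of $\Poi(s)$ and $\Poi(d)$ truncated draws. Let $G_k(A)$ be the increase in $Z_k$ when $A$ joins the known products, and let $u\ge w$ be the $c$-th largest parameter after it does. Let $Y$ be the largest draw in $A'$, or $0$ if there is none. Adding $V$ raises $Z$ by $V-w$ before $A$ has joined and by $(V-u)^+$ afterwards. Thus
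\[
G_{k+1}(A)=G_k(A)-\big(\min(V,u)-w\big),\qquad G_k(A\cup A')\ge G_k(A)+(Y-u)^+ .
\]
It follows that $G_k(A\cup A')-G_{k+1}(A)$ is at least $2g$ if $u\ge w+2g$, and at least $\max(Y,u)-w\ge(Y-w)^+$ otherwise.

To bound $\E(Y-w)^+$, we use the threshold argument of Samuel-Cahn \cite{Sam84}. Let the draws of $A'$ arrive at unit rate on $[0,d]$, and select the first one above $w+2g$. Let $\rho$ be the probability that there is one. At any time, nothing has yet been selected with probability at least $1-\rho$. Therefore
\[
\E(Y-w)^+\ge2g\rho+(1-\rho)\,d\,\eta=2g .
\]
Since $Y$ is independent of $u$, we obtain $\E\mu_{k+1}(\Poi(s))\le\E\mu_k(\Poi(s+d))-2g$. Also $Z_{k+1}-Z_k=V-w>2g$. Both terms in the minimum that defines $B$ thus drop by at least $2g$, which proves \eqref{eq:shift}.

Now let $C_k(\theta)=P_k(\nu_k(\theta))$ be the sum of the slot costs that are at most $\theta$. By Fubini's theorem,
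\[
\Phi_k(b)=\int_{3g_k}^\infty\phi_k(\theta)\,d\theta,\qquad\text{where }\phi_k(\theta)=\big|\{s\in[0,b]:C_k(\theta)<B_k(s)\}\big| .
\]
If $V\le w$, the slot costs do not change. Otherwise one slot cost $g$ is replaced by $V-\tw$. Consider any $\theta>3g$.
\begin{itemize}
\item If $\theta\ge V-\tw$, then $C_{k+1}(\theta)\ge C_k(\theta)$. Since $B_{k+1}\le B_k$, we have $\phi_{k+1}(\theta)\le\phi_k(\theta)$.
\item If $\theta<V-\tw$, then $V>w+2g$ and $C_{k+1}(\theta)=C_k(\theta)-g$. By \eqref{eq:shift}, the inequality $C_{k+1}(\theta)<B_{k+1}(s)$ implies $C_k(\theta)<B_k(s+d)$. Hence $\phi_{k+1}(\theta)\le\phi_k(\theta)+d$.
\end{itemize}
The second case covers a set of measure $(V-w-2g)^+$. Integrating over $\theta$ and using $g_{k+1}\ge g$ gives $\Phi_{k+1}(b)\le\Phi_k(b)+L_k$.
\end{proof}

\section{Comparison to exploration with fictitious assortments}\label{sec:efa}

EFA \cite[Algorithm 1]{BDL26} explores whenever the gap is positive. It offers $\ell$ unknown entrants with the $c-\ell$ most attractive known products. The number $\ell\le\min(c,j)$ is the largest for which $M_k+h_k(j)$ is at least the revenue of a fictitious assortment, made of those $c-\ell$ products and $\ell$ copies of the next most attractive one. With arrivals, we apply this rule in each round to the products listed so far.

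For finite horizons, EFA explores too much. On the instance of Proposition~\ref{prop:tight}, its regret for $T=1$ is $1+1/p$ times the optimum. The next proposition (proof in Appendix~\ref{app:efa}) shows that it can also explore too little, even for the infinite horizon for which it was designed.

\begin{proposition}\label{prop:efa}
For any $\gamma>0$ there is an MNL instance with $c=2$ and finitely many entrants, listed at a constant rate, on which $\Reg_\infty(\EFA)>\gamma\,\Reg_\infty^\star$.
\end{proposition}

In this instance, entrants arrive slightly faster than one slot can review them, so occasional use of a second slot would suffice. EFA opens the second slot only when the gap is as large as the cost of using it in every round. Until then it lets the backlog grow.

\section{Limits of horizon-free exploration}\label{sec:limits}

We show that neither MNL demand nor the common prior can simply be dropped from Theorem~\ref{thm:stream}, whichever horizon-free policy is used. A policy is \emph{$\gamma$-competitive} on an instance if $\Reg_T\le\gamma\Reg_T^\star$ for all $T$. Both results below hold under Assumption~\ref{ass:costly}, and both hold even if the policy knows the arrival sequence. They are proven in Appendix~\ref{app:limits}.

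\subsection{General choice models}

\begin{theorem}\label{thm:rum}
For any $\gamma$ there is an instance with a random utility model, unit rewards, $c=2$, and i.i.d.\ entrants listed at a constant rate, on which no horizon-free policy is $\gamma$-competitive.
\end{theorem}

The instance has two rare types that are valuable only together. Early entrants are then worth almost nothing, so a competitive policy must let them wait. The resulting backlog never clears, and it delays the moment at which the pair is found. Under MNL, entrants have diminishing returns, which prevents this.

\subsection{Heterogeneous entrant priors}

\begin{theorem}\label{thm:priors}
For any $\gamma$ there is an MNL instance with $c=1$ and two classes of entrants, each with its own prior, on which no horizon-free policy is $\gamma$-competitive.
\end{theorem}

Here the first class is cheap to explore only until an entrant of the second class is listed. Using this window is wasteful if the horizon is short and indispensable if it is long.

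\section{Conclusion}

We studied how much a platform should spend on reviews when it cannot forecast the horizon or future listings. Spending up to the current information gap is within a factor of two of the optimum for a fixed pool under any choice model. It is within an absolute constant for any stream under MNL demand.

Several questions remain. First, the true factor of BE for streams lies between $2$ and $2102$, and we expect it to be much closer to the former. Second, Theorem~\ref{thm:rum} leaves open which choice models other than MNL admit a bounded factor with arrivals. Third, our products never leave the market, and departures would break the monotonicity of slot costs on which the proof relies. Finally, noisy reviews create heterogeneous posteriors, so Theorem~\ref{thm:priors} suggests that streams with noisy reviews require some knowledge of the horizon.

\appendix

\section{Properties of the budget (Lemma~\ref{lem:budget})}\label{app:budget}

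The sum of the $c$ largest parameters is a monotone submodular function of the set of products. Indeed, adding a product with parameter $v$ raises it by $(v-u)^+$, where the $c$-th largest parameter $u$ can only grow with the set.

\paragraph{Part (a).}
By submodularity and because the draws are i.i.d., $\mu_k$ is concave and nondecreasing. Submodularity also shows that $\mu_k(j)$ is nonincreasing in $k$, as is $3z/2-Z_k$. The claims follow.

\paragraph{Part (b).}
The first inequality is Jensen's inequality for the linear interpolation of $\mu_k$. For the second, let $G$ be the increase in $Z_k$ from $j$ truncated draws, and let $\mu=\E G$. We may assume $\mu>0$. Let $G_{-i}$ be the increase when draw $i$ is left out. Truncation gives $0\le G-G_{-i}\le z/2$, and submodularity gives $\sum_i(G-G_{-i})\le G$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} states that $\mathrm{Var}(G)\le\sum_i\E(G-G_{-i})^2$ whenever $G$ is a function of independent variables and $G_{-i}$ does not depend on the $i$-th one. Hence $\E G^2\le\mu^2+z\mu/2$, and
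\[
Z_k^2h_k(j)\ \ge\ Z_k\,\E\frac{G}{Z_k+G}\ \ge\ \frac{Z_k\mu^2}{\E[G(Z_k+G)]}\ \ge\ \frac{Z_k\mu}{Z_k+z/2+\mu}.
\]
The first inequality holds because truncation can only reduce the gain, and the second is Cauchy--Schwarz. The last expression is increasing in $\mu$. Since $\mu\ge H_k(j)$, $H_k(j)\le z/2$, and $Z_k\ge z$, it is at least $H_k(j)/2$.

\paragraph{Part (c).}
Concavity and monotonicity give $\mu_k(i)\ge\mu_k(b)\min(i,b)/b$. A $\Poi(s)$ variable is a sum of $b$ independent $\Poi(s/b)$ variables. Counting the nonzero ones gives $\E\min(\Poi(s),b)\ge b(1-e^{-s/b})$. Hence $B_k(s)\ge(1-e^{-s/b})H_k(b)/2$. On $[b-1,b]$ we have $s/b\ge s-b+1$, and $\int_0^1(1-e^{-u})\,du=1/e$.

\paragraph{Part (d).}
We use the decoupling argument of Bradac, Singla, and Zuzic \cite{BSZ19}. For a collection $A$ of parameters, let $f(A)$ be the increase in $Z_k$ when $A$ joins the known products, capped at $3z/2-Z_k$. This function is monotone and submodular. It is unchanged if the parameters are truncated at $\bar w$, because one parameter equal to $\bar w$ already reaches the cap. Write $f(v\mid A)$ for the marginal value of adding $v$ to $A$.

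Let $A_i=\{V_{k+1},\ldots,V_{k+i}\}$, and let $A'_i=\{V'_1,\ldots,V'_i\}$ consist of independent copies. Then
\begin{align*}
\E f(A_b)\le\E f(A_b\cup A'_b)
&\le2\sum_{i\ge1}\E\big[\ind\{b\ge i\}f(V'_i\mid A_{i-1}\cup A'_{i-1})\big]\\
&\le2\sum_{i\ge1}\E\big[\ind\{b\ge i\}f(V'_i\mid A'_{i-1})\big]=2\,\E f(A'_b)\le2\,\E H_k(b).
\end{align*}
The second inequality bounds the marginal value of the pair $V_{k+i},V_i'$ by the sum of their separate marginal values. These have the same conditional mean, because $\{b\ge i\}$ is determined by the earlier types. The third inequality is submodularity. The last uses Jensen's inequality and the independence of $b$ from the copies. \qed

\section{EFA can be arbitrarily suboptimal for a stream (Proposition~\ref{prop:efa})}\label{app:efa}

We first record a fact that is also used in Appendix~\ref{app:limits}. Let a review occur in round $t$ when $U_t$ is at most the review probability. For $r\in(0,1)$, let
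\[
W(r)=\max_{t\le N}\big|\#\{i\le t:U_i\le r\}-rt\big| .
\]
Doob's inequality gives $\E W(r)\le\sqrt N$. Suppose that $n_t=\lfloor rt\rfloor$ for $t\le N$, and that a policy has review probability at least $r$ whenever its backlog is at least $2$. Looking back to the last round with backlog at most $1$ shows that its backlog is at most $3+2W(r)$ in the first $N$ rounds.

\begin{proof}[Proof of Proposition~\ref{prop:efa}]
Fix $\varepsilon\in(0,1/6)$, and let $N$ be large. Set $\delta=\varepsilon^3$, $p=\varepsilon^2/(40N)$, and $n_t=\lfloor(1/3+\varepsilon)\min(t,N)\rfloor$. Let $\tw=1$, and let the two incumbents have parameters $1$ and $1+\delta$. An entrant is \emph{high}, with parameter $2$, with probability $p$. Otherwise its parameter is $0$.

Until a high entrant is found, the gap with backlog $j$ lies between $pj/40$ and $pj$. In this state, one entrant together with the better incumbent has loss $0$ and review probability $1/(3+\delta)$. Two entrants have loss at most $\delta$ and review probability $2/3$.

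\paragraph{Upper bound on the optimum.}
Until a high entrant is found, offer two entrants with probability $6\varepsilon$ when the backlog is at least $2$. Otherwise offer one entrant, if there is one, with the better incumbent. When the backlog is at least $2$, the review probability is at least $1/3+\varepsilon$. So the expected backlog is $O(\sqrt N)$. The regret of this stage, including the time to clear the backlog after round $N$, is $O(\varepsilon\delta N+\sqrt N)$.

A high entrant is found with probability at most $pN$. From then on, offer one entrant with it whenever the backlog is positive, and stop exploring if a second high entrant is found. There are at most $4N$ such rounds in expectation, and each has regret at most $\delta+pN$. Altogether $\Reg_\infty^\star=O(\varepsilon^4N+\sqrt N)$.

\paragraph{Lower bound for EFA.}
With probability at least $39/40-o(1)$, no entrant is high and $W(1/3)\le\varepsilon N/16$. Consider this event. EFA offers two entrants only if the gap is at least $\frac1{3+\delta}-\frac1{3+2\delta}\ge\delta/20$, which requires a backlog of at least $2\varepsilon N$. Fix $t\in[N/2,N]$. Let $s$ be the last round before $t$ with such a backlog, or $s=0$ if there is none.

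Between $s$ and $t$, EFA obtains at most $(t-s)/3+\varepsilon N/8+1$ reviews, while at least $(1/3+\varepsilon)(t-s)-1$ entrants are listed. Its backlog at $t$ is therefore at least $\min(2\varepsilon N,\varepsilon t)-\varepsilon N/8-2\ge\varepsilon N/4$, and its gap is $\Omega(\varepsilon^3)$. Hence $\Reg_\infty(\EFA)=\Omega(\varepsilon^3N)$. For large $N$, the ratio to the optimum is $\Omega(1/\varepsilon)$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:limits}}\label{app:limits}

\subsection{General choice models (Theorem~\ref{thm:rum})}

\begin{proof}
Let $N$ be a large sixth power, and set $\delta=N^{-1/2}$ and $\tau=N^{2/3}$. An entrant has type $\mathsf A$ or $\mathsf B$ with probability $1/N$ each, and type $\mathsf O$ otherwise. Each customer tosses a fair coin. She likes type $\mathsf A$ on heads and type $\mathsf B$ on tails, and she never likes type $\mathsf O$. She likes each of two incumbents with probability $1/2$ and each unknown entrant with probability $1/2-\delta$, all independently. She buys a uniformly random product among the offered ones that she likes, if there is any. This is a random utility model: give liked products i.i.d.\ continuous positive utilities, the outside option utility zero, and all other products negative utilities.

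Let $K$ be the first index by which both $\mathsf A$ and $\mathsf B$ have appeared in $V_1,V_2,\ldots$. Then $M_k=3/4$ for $k<K$ and $M_k=1$ for $k\ge K$. Every assortment with an unknown entrant has loss at least $\delta/2$. The largest review probability is $r=3/4-\delta-\delta^2$, attained by two unknown entrants. Let $n_t=\lfloor rt\rfloor$.

Never exploring shows that $\Reg_\tau^\star\le\tau(\tau/N)^2=1$. For horizon $N$, offer as many unknown entrants as possible until review $K$, filling any free slot with an incumbent. The loss is at most $2\delta$ per round, and the gap with backlog $j$ is at most $j/N$. The expected backlog until review $K$ is $O(\sqrt N)$ by Appendix~\ref{app:efa}. Thus $\Reg_N^\star=O(\sqrt N)$.

Suppose that a policy is $\gamma$-competitive, and let $k_t$ be its review count. Horizon $\tau$ forces $\E k_{\tau+1}\le2\gamma/\delta=o(\tau)$. So with probability $1-o(1)$, we have $k_{\tau+1}\le\tau/8$ and $W(r)\le\tau/16$. On this event,
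\[
n_t-k_t\ge r\tau-\tau/4-1\ge\tau/3\qquad\text{for all }\tau<t\le N .
\]
The probability that $N/4\le K\le N/2$ tends to $(1-e^{-1/2})^2-(1-e^{-1/4})^2>0.1$. When both events occur, there are $\Omega(\tau)$ rounds with $K\le n_t<K+\tau/3$. In each of them $k_t<K$, so $M_{n_t}-M_{k_t}=1/4$. By \eqref{eq:decomp}, $\Reg_N=\Omega(N^{2/3})$. For large $N$, this contradicts $\Reg_N\le\gamma\cdot O(\sqrt N)$.
\end{proof}

\subsection{Heterogeneous entrant priors (Theorem~\ref{thm:priors})}

\begin{proof}
Let $m$ be large, and set $\delta=1/m$, $p=1/m^3$, and $\tau=4m$. Let $\tw=1$, and let the incumbent have parameter $1+\delta$. The first class consists of $m$ entrants listed in round $1$, each with parameter $3$ with probability $p$ and $0$ otherwise. The second class consists of one entrant listed in round $\tau+1$, whose parameter is $2$.

Never exploring shows that $\Reg^\star_\tau\le\tau mp=4/m$. For the infinite horizon, explore the first class and then the second, and stop exploring if a parameter $3$ is found. The first $\tau$ rounds cost at most $\tau(\delta+mp)=O(1)$. Each exploration round yields a review with probability $1/2$. So exploration of the first class continues past round $\tau$ with probability at most $e^{-m/2}$, and the expected number of exploration rounds after $\tau$ is $O(1)$. Thus $\Reg_\infty^\star=O(1)$.

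Suppose that a policy is $\gamma$-competitive. Offering an unknown entrant has loss at least $\delta/6$, so the policy obtains at most $24\gamma$ reviews in expectation by round $\tau$. If no entrant of the first class has parameter $3$, it must almost surely review all of them eventually. Otherwise its regret per round stays above a positive constant forever. It therefore obtains at least $m(1-mp)-24\gamma$ reviews in expectation after round $\tau$. From that round on, $\mathrm{OPT}(t)\ge2/3$, while offering an unknown entrant earns $1/2$. Hence $\Reg_\infty\ge(m-1-24\gamma)/6$. For large $m$, this contradicts $\Reg_\infty\le\gamma\cdot O(1)$.
\end{proof}

\end{document}
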